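# A mean-field analysis of multi-population neural networks with random synaptic weights and a Dirac nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean-field equations of Faugeras, Touboul and Cessac when the sigmoid is replaced by an approximate Dirac mass of width $\varepsilon$, so that a neuron acts on the others only while its potential is at threshold. We determine the limit $\varepsilon\to0$ on finite time intervals, for nondegenerate Gaussian initial conditions.

For first-order synapses, provided every population receives noise or some random weights, the solutions converge to the unique solution of an equation driven by local times. This solution can be computed by iteration and is locally a fractional Brownian motion. Without noise its Hurst index is $2/3$. In general, the index of each population is given by the length of a two-player game on the connectivity graph.

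For synapses made of two or more exponential filters in cascade, with noise in the input current only, any fixed nonzero disorder makes the largest variance diverge. If the variances of the weights are divided by $\log(1/\varepsilon)$, the limit is a Gaussian diffusion, and the non-Markovian mean-field equations close exactly on finitely many ordinary differential equations.

**Keywords:** mean-field analysis, random connectivities, spiking neurons, local times, fractional Brownian motion, renormalization, neural mass models.

## 1 Introduction

Large assemblies of neurons are usually modeled in one of two ways. In rate models a neuron transmits a smooth function of its membrane potential. In spiking models it transmits only when the potential meets a threshold.

For rate models with random synaptic weights there is a well-developed mean-field theory. It goes back to Amari [1] and to Sompolinsky, Crisanti and Sommers [15]. Rigorous derivations, inspired by the work of Ben Arous and Guionnet on spin glasses [2], were given by Moynot and Samuelides [13] in discrete time and by Cabana and Touboul [5] in continuous time. Touboul [17] surveys the subject and treats sub-Gaussian weights, for noisy neurons with a bounded Lipschitz nonlinearity. Physicists have also studied the stationary regime for non-smooth transfer functions [11], and the influence of the nonlinearity on the regularity of the mean field [19].

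Faugeras, Touboul and Cessac [8] wrote the equations for several populations and synapses of any order as a fixed-point problem for Gaussian processes, and solved it by iteration. In their discussion they propose a smooth approximation of a Dirac mass as a route towards spiking neurons, and leave it unexplored. Their theorem applies at each fixed width, with constants that blow up as the width shrinks. We ask whether the equations have a limit at zero width, and what the limit looks like. To our knowledge this question has not been considered.

A scaling argument shows the difficulty. With a Dirac nonlinearity, the covariance of the synaptic input at times $s$ and $t$ is proportional to the joint density of the presynaptic potential at threshold. If this potential has increments of size $|t-s|^H$, the density is of order $|t-s|^{-H}$. The input thus has infinite variance, and the strength of its singularity is one of the unknowns. After a first-order synapse, the postsynaptic potential has index $1-H/2$. For differentiable potentials $H=1$, and the singularity is not integrable.

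The rule $H\mapsto1-H/2$ is familiar from random walks in random scenery [12], and is the Gaussian endpoint of the formula of Cohen and Samorodnitsky [7] for sums of randomly weighted local times. There the underlying process is given in advance. The fixed point $2/3$ appears in scaling arguments for transport in random velocity fields [3]. Here we must construct a non-stationary process driven by its own local time, and prove that it is unique.

Section 2 introduces the equations and the exponents. Section 3 proves existence, uniqueness and convergence for first-order synapses (Theorem 3.8), and section 4 describes the paths of the solution (Theorem 4.1). Section 5 treats synapses of higher order, such as those of Jansen and Rit [10] (Theorem 5.2). All results concern the mean-field equations on a finite time interval, under Assumption 2.1. In particular, the number of neurons is sent to infinity before the width is sent to zero.

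## 2 Mean-field equations with a Dirac nonlinearity

### 2.1 The general model

We use the voltage-based model of [8] on an interval $[0,T]$, with $P$ populations. A neuron $i$ of population $\alpha$ obeys

$$\mathcal L_\alpha V_i=\sum_jJ_{ij}S^\varepsilon(V_j)+I_\alpha(t)+f_\alpha\dot W_i,\qquad \mathcal L_\alpha=\prod_{l=1}^k\Big(\frac d{dt}+\frac1{\tau_{\alpha l}}\Big).$$

The weights are independent and Gaussian. If $j$ belongs to population $\beta$, of size $N_\beta$, then $J_{ij}$ has mean $\bar J_{\alpha\beta}/N_\beta$ and variance $\sigma_{\alpha\beta}^2/N_\beta$. The nonlinearity is

$$S^\varepsilon(x)=\varepsilon^{-1}\varphi(x/\varepsilon),\qquad 0<\varepsilon\le1,$$

where $\varphi$ is a smooth probability density supported in $[-1,1]$. Nonzero thresholds reduce to this case by shifting the potentials and the currents.

The mean-field equations are

$$\mathcal L_\alpha V_\alpha=\sum_\beta U_{\alpha\beta}+I_\alpha+f_\alpha\dot W_\alpha,\qquad (V_\alpha,\dots,V_\alpha^{(k-1)})(0)=Z_\alpha. \tag{E$_\varepsilon$}$$

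The effective interaction $U_{\alpha\beta}$ is a Gaussian process with mean $\bar J_{\alpha\beta}m^\varepsilon_\beta$ and covariance $\sigma^2_{\alpha\beta}\Delta^\varepsilon_\beta$, where

$$m^\varepsilon_\beta(t)=\mathbb E\,S^\varepsilon(V_\beta(t)),\qquad \Delta^\varepsilon_\beta(s,t)=\mathbb E\big[S^\varepsilon(V_\beta(s))\,S^\varepsilon(V_\beta(t))\big].$$

The $U_{\alpha\beta}$, the Brownian motions $W_\alpha$ and the $Z_\alpha$ are mutually independent. We identify processes with their laws. We write $\beta\to\alpha$ if $\sigma_{\alpha\beta}>0$, and call $\alpha$ *noisy* if $f_\alpha>0$.

**Assumption 2.1.**

1. The $\tau_{\alpha l}$ are positive, the $f_\alpha$ are nonnegative, and the $I_\alpha$ are continuous.
2. Each $Z_\alpha$ is a nondegenerate Gaussian vector in $\mathbb R^k$.
3. If $k=1$, every population $\alpha$ is noisy or has some $\beta\to\alpha$.

Unlike [8], we add no noise to the lower derivatives when $k\ge2$. For $\varepsilon>0$ this is harmless. By Gaussian interpolation, $m^\varepsilon_\beta$ and $\Delta^\varepsilon_\beta$ are Lipschitz functions of the mean and covariance of $V_\beta$, so Picard iteration gives a unique solution $V^\varepsilon$.

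### 2.2 The equations at zero width

Let $k=1$ and write $\tau_\alpha=\tau_{\alpha1}$. At zero width only the time integral of the activity makes sense.

**Definition 2.2.** A process $V_\beta$ has *local time* $\Lambda_\beta$ if $\int_0^tS^\eta(V_\beta(u))\,du\to\Lambda_\beta(t)$ in $L^2$ as $\eta\to0$, uniformly in $t$. A *solution of* $(\mathrm E_0)$ is a continuous Gaussian process whose components have local times and satisfy

$$V_\alpha(t)=Z_\alpha+\int_0^t\Big(I_\alpha-\frac{V_\alpha}{\tau_\alpha}\Big)du+\sum_\beta M_{\alpha\beta}(t)+f_\alpha W_\alpha(t). \tag{E$_0$}$$

Here $M_{\alpha\beta}$ is a continuous Gaussian process with mean $\bar J_{\alpha\beta}\mathbb E\Lambda_\beta(t)$ and covariance $\sigma^2_{\alpha\beta}\mathbb E[\Lambda_\beta(s)\Lambda_\beta(t)]$, and the $M_{\alpha\beta}$, $W_\alpha$, $Z_\alpha$ are mutually independent.

The definition prescribes neither a modulus of continuity nor any roughness.

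### 2.3 The exponents

The scaling argument of the introduction leads to the following map on $[\frac12,\frac34]^P$:

$$(\mathcal Tx)_\alpha=\begin{cases}\frac12&\text{if $\alpha$ is noisy},\\[2pt] 1-\frac12\max_{\beta\to\alpha}x_\beta&\text{otherwise}.\end{cases}$$

Its fixed point is described by a game. Place a token on $\alpha$. Two players alternately move it backwards along an arrow, and whoever moves it onto a noisy population loses. Let $r_\alpha$ be the number of moves when the winner hurries and the loser delays. Put $r_\alpha=0$ if $\alpha$ is noisy, and $r_\alpha=\infty$ if neither player can force a win.

**Proposition 2.3.** *The iterates of $\mathcal T$ converge to its unique fixed point*

$$H_\alpha=\frac23-\frac16\Big(-\frac12\Big)^{r_\alpha},$$

*where the last term is zero if $r_\alpha=\infty$.*

*Proof.* The map $\mathcal T$ preserves $[\frac12,\frac34]^P$ and is $\frac12$-Lipschitz for the maximum norm. For $z=4-6H$, the fixed-point equations read $z_\alpha=1$ if $\alpha$ is noisy, and $z_\alpha=\max_{\beta\to\alpha}(-z_\beta/2)$ otherwise. These are the dynamic programming equations for the value to the player about to move, when a loss at move $r$ costs $2^{-r}$ and endless play costs nothing. The first player makes the odd moves, so this value is $(-1/2)^{r_\alpha}$. ∎

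**Example I.** If no population is noisy, then $H_\alpha=2/3$ for every $\alpha$.

**Example II.** Along a chain $1\to2\to3\to\cdots$ in which only the first population is noisy, the exponents are $\frac12,\frac34,\frac58,\frac{11}{16},\dots$

## 3 Existence and uniqueness of solutions for first-order synapses

In this section and the next, $k=1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $T$, $\varphi$, the parameters and the law of $Z$. They never depend on $\varepsilon$. We write $h=t-s$ for $0\le s<t\le T$.

We use repeatedly the following consequence of Kolmogorov's criterion. A family of Gaussian processes with a common initial law and $\mathbb E|X(t)-X(s)|^2\le Ch$ is tight. Within such a family, convergence in law is equivalent to pointwise convergence of the means and covariances.

### 3.1 Gaussian estimates

We remove the leak by setting $X_\alpha(t)=e^{t/\tau_\alpha}V_\alpha(t)$, and pass freely between $X$ and $V$. For a solution of $(\mathrm E_\varepsilon)$,

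$$\mathbb EX_\alpha(t)=\mathbb EZ_\alpha+\int_0^te^{u/\tau_\alpha}\Big(I_\alpha+\sum_\beta\bar J_{\alpha\beta}m^\varepsilon_\beta\Big)du, \tag{1}$$

$$\operatorname{Cov}(X_\alpha(s),X_\alpha(t))=\operatorname{Var}Z_\alpha+f_\alpha^2\int_0^se^{2u/\tau_\alpha}du+\sum_\beta\sigma^2_{\alpha\beta}\int_0^s\!\!\int_0^te^{(u+v)/\tau_\alpha}\Delta^\varepsilon_\beta(u,v)\,dv\,du. \tag{2}$$

For a solution of $(\mathrm E_0)$, the same formulas hold with $\eta$ in place of $\varepsilon$ and the limit $\eta\to0$ taken on the right.

In both cases $X_\alpha-Z_\alpha$ is independent of $Z_\alpha$. The variance of $X_\alpha(t)$ is therefore at least $q_0=\min_\alpha\operatorname{Var}Z_\alpha$, and the density of $V_\alpha(t)$ is at most $m_*=\max_\alpha e^{T/\tau_\alpha}/\sqrt{2\pi q_0}$. By (1), the means are Lipschitz with constant

$$C_0=\max_\alpha e^{T/\tau_\alpha}\Big(\|I_\alpha\|_\infty+m_*\sum_\beta|\bar J_{\alpha\beta}|\Big).$$

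Since $\Delta^\eta_\beta\ge0$, every solution is admissible in the following sense.

**Definition 3.1.** A continuous Gaussian process $X$ with independent components is *admissible* if, for each $\alpha$:

- $X_\alpha(0)=Z_\alpha$, and $X_\alpha-Z_\alpha$ is independent of $Z_\alpha$;
- the mean of $X_\alpha$ is $C_0$-Lipschitz;
- increments of $X_\alpha$ over non-overlapping intervals have nonnegative covariance.

Dropping the population index, we write

$$a(s)=\mathbb EX(s),\qquad q(s)=\operatorname{Var}X(s),\qquad b=a(t)-a(s),$$

$$\Gamma=\operatorname{Cov}\big(X(s),X(t)-X(s)\big),\qquad D=D(s,t)=\operatorname{Var}\big(X(t)-X(s)\big).$$

For an admissible process, $D$ is a superadditive function of the interval $[s,t]$. The next two lemmas are proved in appendices A and B.

**Lemma 3.2.** *Let $X$ be admissible and $D(s,t)>0$. Then $(V(s),V(t))$ has a density bounded by $C/\sqrt D$, whose value at the origin is*

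$$\Delta(s,t)=\frac{e^{(s+t)/\tau}}{\sqrt D}\,\exp R\Big(a(s),q(s),\frac b{\sqrt D},\frac\Gamma{\sqrt D}\Big). \tag{3}$$

*Here $\exp R(a,q,y,z)$ is the density at the origin of the Gaussian law with mean $(a,y)$ and covariance $\begin{pmatrix}q&z\\z&1\end{pmatrix}$. The argument of $R$ lies in the convex region $q-z^2\ge q_0$, and $R$ is bounded and Lipschitz on bounded parts of this region.*

**Lemma 3.3.** *Let $X$ be admissible, with $q\le Q$ on $[0,T]$. For $0<\eta\le1$,*

$$\Delta^\eta(s,t)\le\frac C{\sqrt D+\eta},\qquad \iint_{[s,t]^2}\Delta^\eta\ge\frac{c\,h^2}{Q\,(\sqrt D+h+\eta)}.$$

Let $\mathcal A$ be the set of admissible processes for which there is a $K$ such that

$$K^{-1}h^{3/2}\le D_\alpha\le Kh\qquad\text{for all }\alpha,s,t. \tag{4}$$

For $X\in\mathcal A$, let $m_\beta(t)$ be the density of $V_\beta(t)$ at $0$, and let $\Delta_\beta$ be given by (3), extended symmetrically.

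By Lemma 3.2, $\mathbb E[S^\eta(V_\beta(s))S^{\eta'}(V_\beta(t))]$ is at most $C\sqrt K\,h^{-3/4}$ and tends to $\Delta_\beta(s,t)$ as $\eta,\eta'\to0$. By dominated convergence, the integrals in Definition 2.2 are Cauchy in $L^2$, uniformly in $t$. This is the classical construction of Gaussian local times [9]. It gives

$$\mathbb E\Lambda_\beta(t)=\int_0^tm_\beta,\qquad \mathbb E[\Lambda_\beta(s)\Lambda_\beta(t)]=\int_0^s\!\!\int_0^t\Delta_\beta .$$

**Definition 3.4.** For $X\in\mathcal A$, $\mathcal F(X)$ is the admissible process whose mean and covariance are the right-hand sides of (1) and (2), with $m_\beta,\Delta_\beta$ in place of $m^\varepsilon_\beta,\Delta^\varepsilon_\beta$.

The solutions of $(\mathrm E_0)$ that lie in $\mathcal A$ are exactly the fixed points of $\mathcal F$. The map $\mathcal F$ does not involve $\varphi$.

### 3.2 Uniform tightness

Upper bounds on $D$ require lower bounds on $D$, and conversely. Superadditivity breaks this circle.

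**Proposition 3.5.** *For $0\le\varepsilon\le1$, every solution of $(\mathrm E_\varepsilon)$ satisfies*

$$\frac{c\,h^2}{\sqrt h+\varepsilon}\le D_\alpha(s,t)\le Ch .$$

*If $\varepsilon>0$, then also $\Delta^\varepsilon_\alpha(s,t)\le Ch^{-3/4}$. In particular, the family $(V^\varepsilon)$ is tight and every solution of $(\mathrm E_0)$ belongs to $\mathcal A$.*

*Proof.* Put $\bar D=h+\sum_\alpha D_\alpha$ and $Q=1+\max_\alpha\operatorname{Var}Z_\alpha+\bar D(0,T)$. The number $Q$ is finite and bounds all the variances. Note that $h\le\sqrt{T\bar D}$. We have

$$D_\alpha\ge\frac{c\,h^2}{Q\,(\sqrt{\bar D}+\varepsilon)}. \tag{5}$$

For noisy $\alpha$ this follows from $D_\alpha\ge f_\alpha^2h$. Otherwise, apply the second bound of Lemma 3.3 to some $\beta\to\alpha$ and use (2).

Let $\eta=\varepsilon$ if $\varepsilon>0$, and let $\eta\in(0,1]$ be arbitrary if $\varepsilon=0$. Then

$$\Delta^\eta_\alpha(s,t)\le C\sqrt Q\;\bar D(s,t)^{1/4}\,h^{-1}. \tag{6}$$

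If $\bar D\ge\varepsilon^2$, this follows from (5) and the first bound of Lemma 3.3. If $\bar D<\varepsilon^2$, then $h<\varepsilon^2$ and $\Delta^\varepsilon_\alpha\le C/\varepsilon\le Ch^{-1/2}\le C\bar D^{1/4}h^{-1}$.

Fix $0<r<h$. Sum the superadditive function $\bar D$ over consecutive intervals of length $r$ in $[s,t]$, and integrate over the starting point in $[s,s+r)$. This gives

$$\int_s^{t-r}\bar D(u,u+r)\,du\le r\,\bar D(s,t).$$

By (6) and Hölder's inequality,

$$\iint_{[s,t]^2}\Delta^\eta_\alpha\le C\sqrt Q\int_0^h\frac{h^{3/4}\big(r\bar D(s,t)\big)^{1/4}}r\,dr\le C\sqrt Q\;h\,\bar D(s,t)^{1/4}.$$

With (2) we obtain

$$\bar D(s,t)\le Ch+C\sqrt Q\;h\,\bar D(s,t)^{1/4}.$$

For $[s,t]=[0,T]$ this yields $Q\le C+CQ^{3/4}$, hence $Q\le C$. The same inequality then gives $\bar D\le Ch$. The remaining claims follow from (5) and (6). ∎

### 3.3 The map $\mathcal F$ is a contraction

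We first show that iteration selects the exponents $H_\alpha$. Let $\mathcal A_K$ be the set of admissible processes such that

$$K^{-1}h^{2H_\alpha}\le D_\alpha\le Kh^{2H_\alpha}\qquad\text{for all }\alpha,s,t.$$

**Lemma 3.6.** *The map $\mathcal F$ sends $\mathcal A$ into itself, and there is a constant $K_*$ with the following properties.*

1. *The iterates of any $X\in\mathcal A$ satisfy (4) with a common constant, and their limit points lie in $\mathcal A_{K_*}$. In particular, every fixed point lies in $\mathcal A_{K_*}$.*
2. *The iterates of any $X\in\mathcal A_K$ stay in $\mathcal A_{K'}$, where $K'$ depends only on $K$.*

*Proof.* Suppose that

$$B^{-1}h^{2y_\alpha}\le D_\alpha\le Ah^{2x_\alpha},\qquad x,y\in[\tfrac12,\tfrac34]^P,\quad A,B\ge1.$$

Then $q\le CA$. Letting $\eta\to0$ in Lemma 3.3 gives

$$cA^{-3/2}h^{2-x_\beta}\le\iint_{[s,t]^2}\Delta_\beta\le C\sqrt B\,h^{2-y_\beta}.$$

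By (2), $\mathcal F(X)$ satisfies the same bounds as $X$, with $(x,y,A,B)$ replaced by

$$\big(\mathcal Ty,\ \mathcal Tx,\ C_1\sqrt B,\ C_1A^{3/2}\big).$$

The constant $C_1\ge1$ does not depend on $(x,y,A,B)$.

Under iteration, both vectors of exponents tend to $H$, and they stay equal to $H$ if they start there. The constants satisfy $A_{n+2}=C_1^{3/2}A_n^{3/4}$ and $B_{n+2}=C_1^{5/2}B_n^{3/4}$, so they converge to $C_1^6$ and $C_1^{10}$. Take $K_*=C_1^{10}$. ∎

Since $\Delta$ is unbounded, the uniform norm used in [8] is not available. Formula (3) says that $\Delta$ is essentially homogeneous of degree $-1/2$ in $D$, which suggests a logarithmic distance, as in Thompson [16]. For $X,\tilde X\in\mathcal A_K$ and $\lambda\ge1$, put

$$d_\lambda(X,\tilde X)=\max_\alpha\max\Big\{\sup_te^{-\lambda t}|m_\alpha(t)-\tilde m_\alpha(t)|,\ \ \sup_{s<t}e^{-\lambda t}\Big|\log\frac{\Delta_\alpha(s,t)}{\tilde\Delta_\alpha(s,t)}\Big|\Big\}.$$

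On $\mathcal A_K$ the argument of $R$ in (3) is bounded, because $|b|\le C_0h$ and $\Gamma^2\le qD$. Hence

$$c\,h^{-H_\alpha}\le\Delta_\alpha(s,t)\le Ch^{-H_\alpha}, \tag{7}$$

with constants depending on $K$. Thus $\mathcal A_K$ has finite diameter for $d_\lambda$. Two processes at distance zero have the same image under $\mathcal F$.

**Proposition 3.7.** *For each $K$ there is a constant $C$ such that, for all $X,\tilde X\in\mathcal A_K$ and $\lambda\ge1$,*

$$d_\lambda\big(\mathcal F(X),\mathcal F(\tilde X)\big)\le\big(\tfrac12+C\lambda^{-1/8}\big)\,d_\lambda(X,\tilde X).$$

*Proof.* Constants may depend on $K$ but not on $\lambda$. In this proof $a,q,b,\Gamma,D$ refer to $\mathcal F(X)$, and $m^+,\Delta^+$ are its densities. Tildes denote the same objects for $\mathcal F(\tilde X)$. Put $d=d_\lambda(X,\tilde X)$, fix $s<t$, and let $\delta=e^{\lambda t}d$.

By (7), for $u<v$,

$$|\Delta_\beta-\tilde\Delta_\beta|(u,v)\le Cd\,e^{\lambda v}(v-u)^{-3/4}.$$

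We insert this in (2) and integrate first over $u$, and we use $|m_\beta-\tilde m_\beta|(v)\le de^{\lambda v}$ in (1). This gives

$$|b-\tilde b|+|\Gamma-\tilde\Gamma|+|D-\tilde D|\le Cd\int_s^te^{\lambda v}dv\le C\delta\min(h,\lambda^{-1}), \tag{8}$$

$$|a-\tilde a|(s)+|q-\tilde q|(s)\le Cd\,e^{\lambda s}/\lambda. \tag{9}$$

In the same way $|b|+|\Gamma|\le Ch$, and $D\ge ch^{3/2}$ by Lemma 3.6. These two bounds also hold with tildes. Since $m^+(s)$ is a Lipschitz function of $(a(s),q(s))$, inequality (9) controls the first term of $d_\lambda$ by $Cd/\lambda$.

Let $\theta=|\log(D/\tilde D)|$. We have two bounds:

$$\theta\le\delta,\qquad \theta\le C\delta\,\lambda^{-1}h^{-3/2}. \tag{10}$$

The first holds because all terms contributing to $D$ are nonnegative and $e^{-\delta}\le\Delta_\beta/\tilde\Delta_\beta\le e^\delta$ on $[s,t]^2$. The second follows from (8).

Since $h^{-3/4}\min(h,\lambda^{-1})\le\lambda^{-1/4}$, we also get from (8)

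$$\Big|\frac b{\sqrt D}-\frac{\tilde b}{\sqrt{\tilde D}}\Big|+\Big|\frac\Gamma{\sqrt D}-\frac{\tilde\Gamma}{\sqrt{\tilde D}}\Big|\le C\lambda^{-1/4}\delta+Ch^{1/4}\theta .$$

Lemma 3.2 now yields

$$\Big|\log\frac{\Delta^+(s,t)}{\tilde\Delta^+(s,t)}\Big|\le\Big(\frac12+Ch^{1/4}\Big)\theta+C\lambda^{-1/4}\delta .$$

Use the first bound of (10) when $h\le\lambda^{-1/2}$, and the second when $h>\lambda^{-1/2}$. In both cases the right-hand side is at most $(\frac12+C\lambda^{-1/8})\delta$. ∎

### 3.4 Existence, uniqueness and convergence

**Theorem 3.8.** *Let $k=1$, and let Assumption 2.1 hold.*

1. *Equation $(\mathrm E_0)$ has a unique solution $V$ in law on $[0,T]$. It does not depend on $\varphi$.*
2. *As $\varepsilon\to0$, $V^\varepsilon$ converges to $V$ in law in $C([0,T],\mathbb R^P)$.*
3. *For every $X\in\mathcal A$, the iterates $\mathcal F^n(X)$ converge in law to the fixed point corresponding to $V$. If $X$ lies in some $\mathcal A_K$, the uniform errors on $m_\alpha$ and $\log\Delta_\alpha$ are $O(\gamma^n)$ for every $\gamma>1/2$.*

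*Proof.* The set $\mathcal A$ is not empty, since it contains $Z+W$. Take $X\in\mathcal A$ and let $\Omega$ be the set of limit points of its iterates. By Lemma 3.6, $\Omega$ is a nonempty subset of $\mathcal A_{K_*}$.

On processes that satisfy (4) with a common constant, $\mathcal F$ is continuous for convergence in law. Indeed, $m$ and $\Delta$ converge pointwise and are dominated by $m_*$ and by a multiple of $h^{-3/4}$. Together with tightness, this gives $\mathcal F(\Omega)=\Omega$.

Choose $\lambda$ so that the factor in Proposition 3.7 is less than one. The diameter of $\Omega$ is finite, so it must be zero. All points of $\Omega$ then have the same image, and $\Omega$ consists of one fixed point.

By Proposition 3.5 and Lemma 3.6, every solution of $(\mathrm E_0)$ is a fixed point in $\mathcal A_{K_*}$. Proposition 3.7 therefore gives uniqueness. Applied in $\mathcal A_{K'}$ with $\lambda$ large, it also gives the rate. This proves 1 and 3.

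By Proposition 3.5, the family $(X^\varepsilon)$ is tight and each limit point $X$ as $\varepsilon\to0$ belongs to $\mathcal A$. For $s<t$, the law of $(X_\beta(s),X_\beta(t))$ is nondegenerate, so the Gaussian densities converge uniformly along the subsequence. Hence $m^\varepsilon_\beta\to m_\beta$ and $\Delta^\varepsilon_\beta\to\Delta_\beta$ off the diagonal. The bound $\Delta^\varepsilon_\beta\le Ch^{-3/4}$ lets us pass to the limit in (1) and (2). Thus $X=\mathcal F(X)$, which proves 2. ∎

### Conclusion

The iteration of [8] remains a construction of the solution at zero width, with or without noise. It may be started from $Z+W$. The geometric rate applies if one starts from $Z_\alpha$ plus independent fractional Brownian motions of indices $H_\alpha$.

## 4 Local behavior of the solution

Let $B^H$ denote standard fractional Brownian motion, the centered Gaussian process with $B^H(0)=0$ and $\mathbb E|B^H(u)-B^H(v)|^2=|u-v|^{2H}$.

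**Theorem 4.1.** *Let $V$ be the solution given by Theorem 3.8.*

1. *For every $t_0\in[0,T)$, as $\delta\downarrow0$,*
$$\Big(\delta^{-H_\alpha}\big(V_\alpha(t_0+\delta u)-V_\alpha(t_0)\big)\Big)_{u\in[0,1]}\longrightarrow\sqrt{\kappa_\alpha}\,B^{H_\alpha}$$
*in law in $C([0,1])$. The vector $\kappa$ is the unique positive solution of $\kappa_\alpha=f_\alpha^2$ for noisy $\alpha$, and*
$$\kappa_\alpha=\frac1{H_\alpha(2H_\alpha-1)}\sum_{\beta:\,H_\beta=2-2H_\alpha}\frac{\sigma^2_{\alpha\beta}\,m_\beta(t_0)}{\sqrt{2\pi\kappa_\beta}} \tag{11}$$
*for the other populations.*
2. *The set of threshold times $\{t\le T:V_\alpha(t)=0\}$ has Hausdorff dimension at most $1-H_\alpha$ almost surely. Equality holds almost surely on the event $\{\Lambda_\alpha(T)>0\}$, which has positive probability.*
3. *If $\alpha$ is noisy and has some $\beta\to\alpha$, the law of $V_\alpha$ is singular with respect to its law in the uncoupled network $\bar J=\sigma=0$.*

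*Proof.* 1. Let $\overline\kappa_\alpha$ and $\underline\kappa_\alpha$ be the upper and lower limits of $e^{-2t_0/\tau_\alpha}D_\alpha(s,t)/h^{2H_\alpha}$ as $s,t\to t_0$. They are positive and finite because the solution lies in $\mathcal A_{K_*}$. Since $|b|+|\Gamma|\le Ch$, the last two arguments of $R$ in (3) tend to zero. Hence

$$\Delta_\beta(s,t)\sim\frac{m_\beta(t_0)}{\sqrt{2\pi\,e^{-2t_0/\tau_\beta}D_\beta(s,t)}}.$$

Write the system for $\kappa$ as $\kappa=\Theta(\kappa)$. For $H>1/2$,

$$\iint_{[s,t]^2}|u-v|^{2H-2}\,du\,dv=\frac{h^{2H}}{H(2H-1)}.$$

Thus (2) gives $\overline\kappa\le\Theta(\underline\kappa)$ and $\underline\kappa\ge\Theta(\overline\kappa)$, the omitted terms being $o(h^{2H_\alpha})$.

The map $\Theta$ reverses order and is $\frac12$-Lipschitz for the distance $\max_\alpha|\log(\kappa_\alpha/\kappa'_\alpha)|$. The distance between $\overline\kappa$ and $\underline\kappa$ is therefore at most half of itself. So $\overline\kappa=\underline\kappa$ is the unique fixed point of $\Theta$.

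By polarization, the covariances of the rescaled increments of $X_\alpha$ converge. Their means are $O(\delta^{1-H_\alpha})$, and tightness follows from $D_\alpha\le K_*h^{2H_\alpha}$. Finally, the increments of $V_\alpha$ and of $e^{-t_0/\tau_\alpha}X_\alpha$ differ by at most $C\delta\sup|X_\alpha|$.

2. We use the classical covering and energy arguments [9]. The paths are Hölder continuous of every order $\gamma<H_\alpha$. Divide $[0,T]$ into $n$ equal intervals. On the event that the Hölder constant is at most $M$, an interval contains a zero only if $|V_\alpha|\le M(T/n)^\gamma$ at its left end. The density of $V_\alpha$ is bounded, so the expected number of such intervals is $O(n^{1-\gamma})$. Fatou's lemma gives the upper bound.

Along a subsequence $\eta\to0$, the measures $S^\eta(V_\alpha(u))\,du$ converge weakly almost surely. The limit $d\Lambda_\alpha$ is carried by the threshold times and has mass $\Lambda_\alpha(T)$, whose mean $\int_0^Tm_\alpha$ is positive. By lower semicontinuity, Fatou's lemma and Lemma 3.3,

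$$\mathbb E\iint|u-v|^{-\gamma}\,d\Lambda_\alpha(u)\,d\Lambda_\alpha(v)\le C\iint|u-v|^{-\gamma-H_\alpha}\,du\,dv<\infty$$

for $\gamma<1-H_\alpha$. Frostman's criterion gives the lower bound.

3. Consider the functional

$$f_\alpha^{-1}\Big(V_\alpha(t)-V_\alpha(0)+\int_0^t\big(V_\alpha/\tau_\alpha-I_\alpha\big)du\Big).$$

Under the uncoupled law it is a Brownian motion. Under the law of the solution it is Gaussian, with covariance $s\wedge t+\int_0^s\int_0^tG$, where $G=f_\alpha^{-2}\sum_\beta\sigma^2_{\alpha\beta}\Delta_\beta$.

By Shepp's theorem [14], such a law can be equivalent to Wiener measure only if $G\in L^2([0,T]^2)$. By (7), $G\ge c|u-v|^{-1/2}$, so this fails. Two Gaussian measures that are not equivalent are singular, by the Feldman–Hájek theorem. ∎

For one population without noise, (11) gives

$$\operatorname{Var}\big(V(t+h)-V(t)\big)\sim\Big(\frac{9\,\sigma^2m(t)}{2\sqrt{2\pi}}\Big)^{2/3}h^{4/3}.$$

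The paths of $V^\varepsilon$ are then continuously differentiable for every $\varepsilon>0$, and the roughness of the limit is produced entirely by the network.

For one population with noise, the integrated interaction has index $3/4$. This is exactly the critical index found by Cheridito [6] for the sum of a Brownian motion and an independent fractional Brownian motion.

## 5 Synapses of higher order

Let $k\ge2$. We allow the $\sigma_{\alpha\beta}$ to depend on $\varepsilon\le1/e$, and put $\ell=\log(1/\varepsilon)$. Let $\mathbf V_\alpha=(V_\alpha,\dots,V_\alpha^{(k-1)})$, let $\mathbf L_\alpha$ be the companion matrix of $\mathcal L_\alpha$, and let $\mathbf e=(0,\dots,0,1)^T$. Equation $(\mathrm E_\varepsilon)$ reads

$$\mathbf V_\alpha(t)=e^{t\mathbf L_\alpha}Z_\alpha+\int_0^te^{(t-u)\mathbf L_\alpha}\mathbf e\,\Big[\Big(I_\alpha+\sum_\beta U_{\alpha\beta}\Big)du+f_\alpha\,dW_\alpha\Big]. \tag{12}$$

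### 5.1 The singularity of the interaction

For a given population, put

$$\Xi_{s,t}=\Big(V(s),\frac{V(t)-V(s)}h\Big),\qquad \Xi_{s,s}=\big(V(s),V'(s)\big).$$

**Lemma 5.1.** *The following holds with constants independent of $\varepsilon$ and $\sigma$. The covariance of $\Xi_{s,t}$ is at least $c\,\mathrm{Id}$ for all $s\le t$. The mean of $\mathbf V$ is bounded and Lipschitz. If $w_{s,t}$ is the density of $\Xi_{s,t}$, then for $s<t$*

$$\Delta^\varepsilon(s,t)=\frac1h\iint\varphi(x)\varphi(y)\,w_{s,t}\Big(\varepsilon x,\frac{\varepsilon(y-x)}h\Big)dx\,dy\le\frac C{h+\varepsilon}. \tag{13}$$

*Proof.* The kernel of $\mathcal L$ contains $e^{-t/\tau_1}$ and $e^{-t/\tau_2}$, or $e^{-t/\tau_1}$ and $te^{-t/\tau_1}$ if $\tau_1=\tau_2$. These two functions interpolate any values at two distinct times, and any value and slope at one time. The contribution of $Z$ to $\Xi_{s,t}$ is therefore the image of $Z$ under a surjective linear map, which depends continuously on $(s,t)$. Compactness and the independence of $Z$ give the first claim.

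It follows that $m^\varepsilon\le C$, and (12) gives the second claim. The identity in (13) is a change of variables, and it implies $\Delta^\varepsilon\le C/h$. Finally, $\Delta^\varepsilon(s,t)\le\|S^\varepsilon\|_\infty m^\varepsilon(s)\le C/\varepsilon$. ∎

### 5.2 The renormalized limit

For a nondegenerate Gaussian law on $\mathbb R^k$ with mean $\mu$ and covariance $\Sigma$, let $m(\mu,\Sigma)$ be the density of its first coordinate at $0$. Let $p(\mu,\Sigma)$ be the density of its first two coordinates at $(0,0)$.

**Theorem 5.2.** *Let $k\ge2$, and let Assumption 2.1 hold.*

1. *Suppose that $\ell\sigma^2_{\alpha\beta}\to\nu_{\alpha\beta}<\infty$ for all $\alpha,\beta$. Then the system*
$$\begin{aligned}\dot\mu_\alpha&=\mathbf L_\alpha\mu_\alpha+i_\alpha\mathbf e,& i_\alpha&=I_\alpha+\sum_\beta\bar J_{\alpha\beta}\,m(\mu_\beta,\Sigma_\beta),\\ \dot\Sigma_\alpha&=\mathbf L_\alpha\Sigma_\alpha+\Sigma_\alpha\mathbf L_\alpha^T+n_\alpha\mathbf e\mathbf e^T,& n_\alpha&=f_\alpha^2+2\sum_\beta\nu_{\alpha\beta}\,p(\mu_\beta,\Sigma_\beta),\end{aligned} \tag{14}$$
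*started from the moments of $Z$, has a unique solution on $[0,T]$. The process $\mathbf V^\varepsilon$ converges in law to the Gaussian diffusion*
$$d\mathbf V_\alpha=(\mathbf L_\alpha\mathbf V_\alpha+i_\alpha\mathbf e)\,dt+\sqrt{n_\alpha}\,\mathbf e\,dW_\alpha,\qquad \mathbf V_\alpha(0)=Z_\alpha.$$
*If $\sigma^2_{\alpha\beta}=\nu_{\alpha\beta}/\ell$, the uniform errors on the means and covariances are $O(1/\ell)$.*
2. *Suppose that $\ell\max_{\alpha,\beta}\sigma^2_{\alpha\beta}\to\infty$, as happens for any fixed $\sigma\ne0$. Then $\max_\alpha\operatorname{Var}V^\varepsilon_\alpha(t)\to\infty$ for every $t\in(0,T]$.*

*Proof.* 1. The right-hand side of (14) is locally Lipschitz in $(\mu,\Sigma)$ where the $\Sigma_\alpha$ are positive definite. Along a solution, $\Sigma_\alpha(t)\ge e^{t\mathbf L_\alpha}\Sigma_\alpha(0)e^{t\mathbf L_\alpha^T}$. Thus $m$ and $p$ stay bounded, and the solution exists on $[0,T]$.

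Constants may now depend on a bound for the $\ell\sigma^2_{\alpha\beta}$. By (13), $\sigma^2_{\alpha\beta}\iint_{[s,t]^2}\Delta^\varepsilon_\beta\le Ch$. Hence (12) gives

$$\mathbb E|\mathbf V^\varepsilon(t)-\mathbf V^\varepsilon(s)|^2\le Ch,$$

and the family is tight.

The second coordinate of $\Xi_{s,t}$ is the average of $V'$ over $[s,t]$, so $\mathbb E|\Xi_{s,t}-\Xi_{s,s}|^2\le Ch$. The means and covariances of these two vectors thus differ by $O(\sqrt h)$. They are bounded, and the covariances are uniformly nondegenerate, so the densities are uniformly Lipschitz in their parameters and their argument. With $p^\varepsilon(s)=w_{s,s}(0,0)$, formula (13) gives

$$\Delta^\varepsilon(s,t)=\frac{p^\varepsilon(s)}h+O\big(h^{-1/2}+\varepsilon h^{-2}\big). \tag{15}$$

Let $\psi$ be a Lipschitz function on $[0,T]^2$. We claim that, uniformly in $s\le t$,

$$\int_0^s\!\!\int_0^t\psi(u,v)\Delta^\varepsilon(u,v)\,dv\,du=2\ell\int_0^s\psi(u,u)\,p^\varepsilon(u)\,du+O(1). \tag{16}$$

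By (13), the rectangle $[0,s]\times[s,t]$ and the strip $|u-v|\le\varepsilon$ contribute $O(1)$. On the rest of $[0,s]^2$, the error term of (15) has a bounded integral. So does the error made by replacing $\psi(u,v)$ by $\psi(u\wedge v,u\wedge v)$. What remains is

$$2\int_0^s\psi(u,u)\,p^\varepsilon(u)\,\log^+\frac{s-u}\varepsilon\,du.$$

Since $|\log^+((s-u)/\varepsilon)-\ell|\le|\log(s-u)|$, this proves (16).

We apply (16) to the entries of $e^{(s-u)\mathbf L_\alpha}\mathbf e\mathbf e^Te^{(t-v)\mathbf L_\alpha^T}$. With $\zeta=\ell^{-1}+\max|\ell\sigma^2_{\alpha\beta}-\nu_{\alpha\beta}|$, we obtain

$$\operatorname{Cov}\big(\mathbf V^\varepsilon_\alpha(s),\mathbf V^\varepsilon_\alpha(t)\big)=e^{s\mathbf L_\alpha}\Sigma_\alpha(0)e^{t\mathbf L_\alpha^T}+\int_0^s\Big(f_\alpha^2+2\sum_\beta\nu_{\alpha\beta}\,p^\varepsilon_\beta(u)\Big)e^{(s-u)\mathbf L_\alpha}\mathbf e\mathbf e^Te^{(t-u)\mathbf L_\alpha^T}du+O(\zeta).$$

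Let $(\mu^\varepsilon,\Sigma^\varepsilon)$ be the one-time moments of $\mathbf V^\varepsilon$. Then $p^\varepsilon_\beta=p(\mu^\varepsilon_\beta,\Sigma^\varepsilon_\beta)$ and $m^\varepsilon_\beta=m(\mu^\varepsilon_\beta,\Sigma^\varepsilon_\beta)+O(\varepsilon)$. Taking $s=t$, we see that these moments solve the integral form of (14) up to $O(\zeta)$. They stay in a fixed compact set on which the covariances are positive definite.

Gronwall's lemma shows that they are within $O(\zeta)$ of $(\mu,\Sigma)$. The last display then gives the same error for the two-time covariances. With tightness, this proves 1.

2. Suppose that all the $\operatorname{Var}V^\varepsilon_\alpha(t)$ stay bounded along a sequence $\varepsilon\to0$. The Green function of $\mathcal L_\alpha$ is a convolution of decaying exponentials. It is nonnegative, and bounded away from zero on $[t/2,t]$. Since $\Delta^\varepsilon_\beta\ge0$, we obtain

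$$\sigma^2_{\alpha\beta}\iint_{[0,t/2]^2}\Delta^\varepsilon_\beta\le C\qquad\text{for all }\alpha,\beta.$$

By (12), the covariances of $\mathbf V^\varepsilon$, and hence of $\Xi_{u,v}$, are bounded for $u\le v\le t/2$. With Lemma 5.1, this gives $w_{u,v}\ge c$ on $[-2,2]^2$. Formula (13) then gives $\Delta^\varepsilon_\beta(u,v)\ge c/(v-u)$ for $v-u\ge\varepsilon$. Integrating, we find that all the $\ell\sigma^2_{\alpha\beta}$ are bounded along the sequence, a contradiction. ∎

### 5.3 Example: the synapses of Jansen and Rit

Take $k=2$ and $\tau_{\alpha1}=\tau_{\alpha2}=\tau_\alpha$. Write $\bar v=\mathbb EV$, $x=\operatorname{Var}V$, $y=\operatorname{Cov}(V,V')$ and $z=\operatorname{Var}V'$. System (14) becomes

$$\bar v_\alpha''+\frac2{\tau_\alpha}\bar v_\alpha'+\frac{\bar v_\alpha}{\tau_\alpha^2}=I_\alpha+\sum_\beta\bar J_{\alpha\beta}\frac{e^{-\bar v_\beta^2/(2x_\beta)}}{\sqrt{2\pi x_\beta}},$$

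$$x_\alpha'=2y_\alpha,\qquad y_\alpha'=z_\alpha-\frac{2y_\alpha}{\tau_\alpha}-\frac{x_\alpha}{\tau_\alpha^2},\qquad z_\alpha'=-\frac{4z_\alpha}{\tau_\alpha}-\frac{2y_\alpha}{\tau_\alpha^2}+n_\alpha .$$

This is a neural mass model with five variables per population. It is exact in the renormalized limit, and the synaptic disorder enters it through $n_\alpha$.

## 6 Discussion

A central message of [8] is that random weights make the mean field depend on its whole past, whereas deterministic weights lead to closed equations for the moments [18]. In the Dirac limit this depends on the synapse. With first-order synapses the interaction keeps a full two-time covariance, which develops a power singularity. With smoother synapses the renormalization removes the memory but keeps an effect of the disorder.

The second case has a simple interpretation. A differentiable potential that crosses the threshold transversally emits a spike of weight $1/|V'|$, so slow crossings carry large weights. Accordingly, the noise intensity in (14) involves the density of neurons that are at threshold with zero velocity. In the usual diffusion approximation for integrate-and-fire networks [4], it involves the firing rate.

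Theorem 4.1 also shows a limitation of the large deviations method. In [2] and in [8, Appendix A], the mean field is characterized by its density with respect to the uncoupled law. For a noisy population with first-order synapses and random weights, no such density exists at zero width.

## 7 Conclusion and further work

Under Assumption 2.1, the Dirac limit proposed in [8] exists on finite time intervals, directly for first-order synapses and after a logarithmic renormalization for higher orders. Two questions remain open.

**Finite networks.** For one noisy population with $k=1$, the convergence theorem of [17] at fixed width shows that our process is an iterated limit of actual networks. We have not determined how fast $\varepsilon$ may decrease with the number of neurons.

**Stationary regimes.** Our estimates use the variance of the initial condition and deteriorate as $T$ grows. The long-term equations of [8] at zero width require a different source of nondegeneracy.

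## Appendix A. Proof of Lemma 3.2

The vector $\big(X(s),(X(t)-X(s))/\sqrt D\big)$ has mean $(a(s),b/\sqrt D)$, variances $q(s)$ and $1$, and covariance $z=\Gamma/\sqrt D$. The increment is independent of $Z$, so

$$\Gamma=\operatorname{Cov}\big(X(s)-Z,\,X(t)-X(s)\big).$$

By the Cauchy–Schwarz inequality, $\Gamma^2\le(q(s)-q_0)D$. The determinant $q(s)-z^2$ is therefore at least $q_0$, and the density of this vector is at most $1/(2\pi\sqrt{q_0})$.

The linear map from $(V(s),V(t))$ to this vector has determinant $e^{(s+t)/\tau}/\sqrt D$. This gives the bound and formula (3). Finally, $R$ is smooth on the open set $q>z^2$, which contains the closed convex region $q-z^2\ge q_0$. ∎

## Appendix B. Proof of Lemma 3.3

Lemma 3.2 gives $\Delta^\eta\le C/\sqrt D$ when $D>0$. We always have $\Delta^\eta\le\|S^\eta\|_\infty m_*\le C/\eta$. This proves the first bound.

For the second, put $\rho=\sqrt{D(s,t)}+h+\eta$ and $N=\int_s^tS^\eta(V(u))\,du$. Since $|a|\le C$ and $q_0\le q\le Q$, the density of $V(u)$ is at least $c/\sqrt Q$ on $[-1,1]$. Hence $m^\eta(u)\ge c/\sqrt Q$.

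Let $u\in[s,t]$. If $S^\eta(V(u))\ne0$, then $|X(u)|\le C\eta$. Given $X(u)=x$ with $|x|\le C\eta$, the variable $X(s)$ is Gaussian, with variance at most $D(s,u)\le D(s,t)$ and mean

$$x+a(s)-a(u)+\frac{\operatorname{Cov}(X(s)-X(u),X(u))}{q(u)}\,\big(x-a(u)\big).$$

The fraction is at most $\sqrt{D(s,t)/q_0}$ in modulus, so this mean is $O(\rho)$. By Chebyshev's inequality, there is a constant $C_2$ such that the event $\mathcal B=\{|X(s)|\le C_2\rho\}$ has conditional probability at least $1/2$. Integrating over $u$ gives

$$\mathbb E[N\mathbf 1_{\mathcal B}]\ge\frac12\int_s^tm^\eta(u)\,du\ge\frac{c\,h}{\sqrt Q}.$$

The density of $X(s)$ is bounded, so $\mathbb P(\mathcal B)\le C\rho$. By the Cauchy–Schwarz inequality,

$$\iint_{[s,t]^2}\Delta^\eta=\mathbb EN^2\ge\frac{\mathbb E[N\mathbf 1_{\mathcal B}]^2}{\mathbb P(\mathcal B)}\ge\frac{c\,h^2}{Q\rho}.\qquad∎$$
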